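# A hierarchy of optimal deviation exponents for weakly communicating MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite weakly communicating Markov Decision Process, we study the least probability, over all policies, that a vector of average rewards misses an attainable target polytope by $\epsilon$ at time $t$. This probability is governed by an index $\ell$, the depth of the target. If $\ell$ is finite, it equals $\exp(-(c_*+o(1))\epsilon^p t)$ as $\epsilon\to0$ and $\epsilon^pt/\log t\to\infty$, where $p=2^\ell/(2^\ell-1)$ and $c_*$ is explicit. Each of the powers $2,4/3,8/7,\dots$ occurs. If $\ell$ is infinite, the error at a known horizon can be reduced to $O(\log\log t/t)$, and in general no further.

*Keywords:* Markov Decision Processes; State-action frequencies; Deviation bounds; Moderate deviations

## 1. Introduction

Take a Markov Decision Process (MDP) with finitely many states and actions, and record how often each state-action pair is used in the first $t$ steps. If the MDP is weakly communicating, the possible limits of this frequency vector form a polytope $H$. Mannor and Tsitsiklis [1] showed that every point of $H$ can be approached with exponentially small deviation probabilities. Tracol [2] bounded the probability of a deviation $\epsilon$ by $Ce^{-c\epsilon^2t}$, with constants independent of the point. These bounds concern particular policies. They leave open how small the probability can be made.

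We consider a reward $r$ with values in $\mathbb R^d$ and a polytope $D$ which meets $r(H)$. This covers a prescribed frequency vector, as in [1,2], as well as average cost constraints. Let $F(t,\epsilon)$ be the least probability that the average reward at time $t$ is at distance at least $\epsilon$ from $D$. We attach to $D$ a *depth* $\ell\in\{1,\dots,d,\infty\}$. For finite depth we prove that
$$-\log F(t,\epsilon)\sim c_*\,\epsilon^{p}\,t,\qquad p=\frac{2^\ell}{2^\ell-1},$$
as $\epsilon\to0$ and $\epsilon^pt/\log t\to\infty$. The constant $c_*$ is given by a finite-dimensional optimization problem. When $t\to\infty$ first, it is attained by a single policy which knows neither $t$ nor $\epsilon$. For infinite depth we prove $F(t,\epsilon)\le(\log1/\epsilon)^Ce^{-c\epsilon t}$ for small $\epsilon$, but we do not determine the exact exponent. Thus the best exponent is either at least linear in $\epsilon$, or follows one of the powers $2,4/3,8/7,\dots$. Unlike those of [2], our constants depend on the target.

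The fractional powers arise because corrections are themselves noisy. A fluctuation of size $\delta t$ has probability about $e^{-\delta^2t}$. Suppose it can be repaired in $\delta t$ steps, whose own fluctuations cannot be repaired. These reach $\epsilon t$ with probability about $e^{-\epsilon^2t/\delta}$, and the most likely $\delta$ gives the power $4/3$. The depth counts the stages of such a cascade.

Altman and Zeitouni [3] gave large deviation estimates for controlled chains, and Shimkin [4] bounded the extremal large deviation rates of controlled i.i.d. processes. Mannor and Perchet [5] studied the speeds $1/t$ and $1/\sqrt t$ in repeated games. The closest precedent for the depth is Ajdarów's analysis [6] of termination times in probabilistic counter systems, which also uses vector spaces of correctable fluctuations. We borrow a decomposition of policies from Ajdarów and Kučera [7]. The recursion defining $\ell$ resembles facial reduction [8], and $2^{-\ell}$ plays a role similar to the exponent in Sturm's error bound [9]. Our policies follow Blackwell's approachability method [10], in the online gradient form of [11]. To our knowledge, the hierarchy of powers and the formula for $c_*$ are new.

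Section 2 collects the probabilistic tools, and Section 3 defines $\ell$ and $c_*$. Sections 4 and 5 prove the two halves of the main estimate. Section 6 builds the single policy, and Section 7 treats infinite depth.

## 2. Preliminaries

The MDP has a finite state set $S$, finitely many actions in each state, and a known transition law $P$. It is *weakly communicating*: the states of some subset are mutually accessible under suitable policies, and all other states are transient under every policy. Policies may be randomized and history dependent. We write $X_i,Y_i$ for the state and action at time $i\ge0$. The initial distribution is arbitrary.

The polytope $H$ consists of the probability vectors $x$ satisfying the flow equations $\sum_a x(s',a)=\sum_{s,a}x(s,a)P(s'|s,a)$. The reward $r(s,a)\in\mathbb R^d$ extends linearly to $H$. We fix a polytope $D$ with $D\cap r(H)\ne\emptyset$, and put
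$$\hat r_t=\frac1t\sum_{i<t}r(X_i,Y_i),\qquad F(t,\epsilon)=\inf_\sigma\mathbb P^\sigma\big(\operatorname{dist}(\hat r_t,D)\ge\epsilon\big).$$
The distance refers to any fixed norm $\|\cdot\|$, with dual $\|\cdot\|_*$, while $|\cdot|$ is the Euclidean norm. The positive constants $c,C$ may change from line to line. They never depend on $t$, $\epsilon$, the policy or the initial distribution.

**Definition 1** (*Mode*). A *mode* is a recurrent class of a deterministic stationary policy, together with the actions used on it. We write $P_v$ for the transition matrix of a mode $v$, and $x^v\in H$ for its stationary frequency vector.

Modes are the deterministic end components of [2]. By Lemma 1 and Proposition 3 of that paper, $H$ is the convex hull of the $x^v$, and each mode $v$ is the only recurrent class of some deterministic stationary policy $\sigma_v$.

We add time as a last coordinate: $\tilde r=(r,1)$, $Z_t=t(\hat r_t,1)$ and $m_v=(r(x^v),1)$. On the states of $v$, let $h_v$ solve the Poisson equation $\tilde r-m_v=h_v-P_vh_v$, with last coordinate zero. The *noise* of a transition $s\to s'$ of $v$ is $\xi=h_v(s')-P_vh_v(s)$. It has conditional mean zero, and the transition adds to $Z$ the vector
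$$m_v+\xi+h_v(s)-h_v(s').\tag{1}$$
Let $\Gamma_v(s)$ be the covariance of $\xi$ given $s$, let $\Sigma_v$ be its stationary average, and let $q_v(\theta)=\frac12\theta^\top\Sigma_v\theta$. Note that $\xi\in\operatorname{Im}\Sigma_v$.

Choose symmetric matrices $G_v(s)$, with image in $\operatorname{Im}\Sigma_v$, solving $\Gamma_v-\Sigma_v=G_v-P_vG_v$. Put $\zeta(\theta)=\theta\cdot\xi+\frac12\theta^\top(G_v(s')-G_v(s))\theta$. This depends only on the projection of $\theta$ on $\operatorname{Im}\Sigma_v$, whose squared length is at most $Cq_v(\theta)$. A Taylor expansion therefore gives a constant $C_0$ with
$$\big|\log\mathbb E[e^{\zeta(\theta)}\mid s]-q_v(\theta)\big|\le C_0\,q_v(\theta)^{3/2},\qquad|\theta|\le1.\tag{2}$$

A *run* of $v$ of length $n>0$ consists in following $\sigma_v$ for $\lfloor n\rfloor$ steps. By (1), it adds $nm_v+M+B$ to $Z$. Here $M$ is the total noise of the transitions made inside $v$. The *boundary term* satisfies $|B|\le C(1+\tau)$, where $\tau$ is the number of steps made before entering $v$. The *energy* of the run is
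$$\mathcal E=\sup_\theta\big(\theta\cdot M-nq_v(\theta)\big),\qquad\text{so that}\qquad|M|\le C\sqrt{n\mathcal E}.\tag{3}$$

**Lemma 1.** *For every run, conditionally on the past:*

1. $\mathbb E\,e^{\theta\cdot M+c|B|}\le C\exp\big(n(q_v(\theta)+C_0q_v(\theta)^{3/2})\big)$ *for $|\theta|\le1$.*
2. *For each $\beta\in(0,1)$ there are constants $c_\beta,C_\beta>0$ with $\mathbb E\,e^{\beta\min(\mathcal E,\,c_\beta n)}\le C_\beta$.*

**Proof.** The time $\tau$ has a geometric tail. Given $\tau$, apply (2) to each remaining step. The terms in $G_v$ telescope, which proves 1.

For 2 we may assume $\Sigma_v\ne0$. Then $\mathcal E$ is the maximum of $(\theta\cdot M)^2/4n$ over the ellipsoid $\{\theta\in\operatorname{Im}\Sigma_v:q_v(\theta)=1\}$. Fix $\beta'\in(\beta,1)$. There is a finite subset of the ellipsoid such that $\mathcal E\ge u$ forces $\theta\cdot M\ge(1+\beta')\sqrt{nu}$ for one of its points. For small $u/n$, part 1 applied to $\sqrt{u/n}\,\theta$ gives
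$$\mathbb P(\mathcal E\ge u)\le C\exp\big(-\beta'u+C_0u\sqrt{u/n}\big).$$
Take $c_\beta$ small and integrate over $u\le c_\beta n$. □

An arbitrary policy admits a similar decomposition. Call *path* a subsequence of steps in which each step starts at the state where the previous one ended.

**Lemma 2** (*After [7]*). *Under any policy, some of the steps can be assigned to modes, the decision being made as soon as the action is chosen, with the following properties. The steps assigned to $v$ are transitions of $v$, and they split into a bounded number of paths. If $n_v(t)$ is their number before time $t$ and $M_v(t)$ is their total noise, then*
$$Z_t=\sum_v\big(n_v(t)m_v+M_v(t)\big)+B_t,\qquad\mathbb P(|B_t|\ge u)\le Ce^{-cu}.\tag{4}$$

**Proof.** We label the steps by choices of actions on a growing set $S'\subseteq S$, so that the steps with a given label form a path which obeys that label. For $S'=\emptyset$ there is one label.

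To add a state $s$, extend the label of a step by the action taken at the latest departure of its path from $s$, the current step included. Use a fixed default action if there has been no such departure. This cuts each path at its visits to $s$, and pieces with the same new label fit together at $s$.

When $S'=S$, the labels are deterministic stationary policies $\pi$. Assign a step labelled $\pi$ to the recurrent class of $\pi$ in which it starts, if there is one. The path labelled $\pi$ evolves as the Markov chain of $\pi$, with delays. Hence its number of unassigned steps has a geometric tail, and (1) telescopes over its other steps. □

Finally, we recall Zinkevich's inequality [12]. Let $\mathcal K$ be compact and convex, with diameter $\Delta$, and let $\gamma_b>0$ be nonincreasing. Take $\vartheta^1\in\mathcal K$, and let $\vartheta^{b+1}$ be the projection of $\vartheta^b+\gamma_bw^b$ on $\mathcal K$. Then, for arbitrary vectors $w^b$,
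$$\max_{\vartheta\in\mathcal K}\ \vartheta\cdot\sum_{b\le N}w^b\le\sum_{b\le N}\vartheta^b\cdot w^b+\frac{\Delta^2}{2\gamma_N}+\frac12\sum_{b\le N}\gamma_b|w^b|^2.\tag{5}$$

## 3. The depth of a target

A *generator* is a mode or a vertex $z$ of $D$. For a vertex we put $m_z=-(z,1)$, $\Sigma_z=0$ and $q_z=0$. Let
$$\Theta=\Big\{(u,-b):\|u\|_*\le1,\ \max_{z\in D}u\cdot z\le b\le1+\max_{z\in D}\|z\|\Big\},\qquad f(w)=\max_{\theta\in\Theta}\theta\cdot w.$$
The set $\Theta$ is compact and convex. Its elements satisfy $\theta\cdot m_z\ge0$ for all vertices, and it contains every sufficiently short vector with this property. The function $f$ is nonnegative and sublinear. For any weights $n_z\ge0$,
$$t\operatorname{dist}(\hat r_t,D)=f(Z_t)\le f\Big(Z_t+\sum_zn_zm_z\Big).\tag{6}$$

**Definition 2** (*Depth*). Let $V_0=V_0'$ be the set of all generators, and $W_0=\mathbb R^{d+1}$. For $j\ge1$:

- $V_j$ is the set of generators with a positive coefficient in some relation $\sum_{g\in V'_{j-1}}y_gm_g=0$, $y\ge0$;
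- $W_j$ is the span of the $m_g$, $g\in V_j$;
- $V'_j=\{g\in V_j:\operatorname{Im}\Sigma_g\subseteq W_j\}$.

The *depth* is $\ell=\sup\{j:V_j\neq\emptyset\}$.

Informally, $W_j$ contains the errors that $V_j$ can correct, and $V_j'$ keeps the generators whose noise is of that kind. The sets are nested, and for $j\ge1$,
$$g\in V_j\quad\Longrightarrow\quad m_g\in W_j\ \text{ and }\ \operatorname{Im}\Sigma_g\subseteq W_{j-1}.\tag{7}$$
Since $D$ meets $r(H)$, we have $\ell\ge1$. If $W_j=W_{j-1}$, then $V_j'=V_j$ and the sequence is constant from $j$ on. Hence a finite depth is at most $d$.

If $D$ meets the interior of $r(H)$, then $W_1=W_0$ and $\ell=\infty$. Finite depth thus concerns targets which touch $r(H)$ only on its boundary. This is the position of the target whenever one asks for an optimal average reward under constraints.

Let $\Pi_j$ be the orthogonal projection on $W_j$. The *duration* of a family of weights $(y_g)$ is the sum of the weights of the modes.

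**Lemma 3.** *There is a constant $C_1$ such that 1 and 2 hold whenever $j\ge1$ and $V_j\ne\emptyset$. Part 3 holds for all $j\ge0$.*

1. *If $w\in W_j$ and $\tau\ge C_1|w|$, there are weights $y_g\ge\tau/C_1$ on $V_j$, of duration $\tau$, with $\sum y_gm_g=-w$.*
2. *If $a\ge0$ and $\theta\cdot m_g\ge-a$ on $V_j$, then $|\Pi_j\theta|\le C_1a$.*
3. *There is $\omega_j\perp W_{j+1}$ with $\omega_j\cdot m_g>0$ on $V_j'\setminus V_{j+1}$ and $q_g(\omega_j)>0$ on $V_{j+1}\setminus V'_{j+1}$.*

**Proof.** Adding relations gives $\sum_{V_j}y^0_gm_g=0$ with all $y_g^0>0$. The last coordinate shows that $V_j$ contains a mode, so we can give $y^0$ duration one.

For 1, write $-w=\sum y'_gm_g$ with real coefficients $|y'_g|\le C|w|$, and add the multiple of $y^0$ which makes the duration $\tau$. For 2, the relation gives $|\theta\cdot m_g|\le Ca$ on $V_j$.

For 3, if $g\in V'_j\setminus V_{j+1}$, then $-m_g$ is outside the cone spanned by the vectors of $V_j'$. Farkas' lemma gives a functional which is nonnegative on this cone and positive at $m_g$. The sum of these functionals is orthogonal to $W_{j+1}$, by 2. For $g\in V_{j+1}\setminus V'_{j+1}$, the form $q_g$ does not vanish identically on $W_{j+1}^\perp$. It remains to add a small generic vector of that space. □

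**Definition 3** (*Certificate*). Let $\ell<\infty$. For vectors $\theta_0,\dots,\theta_\ell\in\mathbb R^{d+1}$, with $\theta_{-1}=0$, put
$$\varphi_j(g)=\theta_j\cdot m_g+q_g(\theta_{j-1}),\qquad0\le j\le\ell,\quad g\in V_j.$$
The sequence is a *certificate* if $\theta_0\in\Theta$ and all $\varphi_j(g)\ge0$. It is *strict* if, moreover, $\varphi_j>0$ on $V_j\setminus V_{j+1}$ for every $j$. Its *value* is the minimum of $\varphi_\ell$ over the modes of $V_\ell$. With $\kappa$ the supremum of the values of certificates, we set
$$K=2^\ell,\qquad p=\frac K{K-1},\qquad c_*=(K-1)\,\kappa\,(K\kappa)^{-p}.$$

**Proposition 1.** *Let $\ell<\infty$. Every certificate satisfies $\theta_j\perp W_{j+1}$ for all $j$, and is a limit of strict certificates. Moreover, $0<\kappa<\infty$.*

**Proof.** If $\theta_{j-1}\perp W_j$, then $q_g(\theta_{j-1})=0$ on $V_j'$. So $\theta_j\cdot m_g\ge0$ on $V_{j+1}$, and $\theta_j\perp W_{j+1}$ by Lemma 3. This proves the first claim by induction.

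For the second, we show by induction that $(\theta_0,\dots,\theta_j)$ is a limit of sequences $(\theta'_0,\dots,\theta_j')$ which meet the conditions of a strict certificate up to index $j$, and have $q_g(\theta'_j)>0$ on $V_{j+1}\setminus V'_{j+1}$. Fix $a<1$ close to $1$. If $j\ge1$, choose the earlier vectors so close that
$$q_g(\theta'_{j-1})>a\,q_g(\theta_{j-1})\quad\text{on }V_j\setminus V'_j.$$
On $V_j'$ the right side vanishes. So $a\theta_j$ satisfies the inequalities of index $j$, strictly outside $V_j'$. Then $\theta_j'=a\theta_j+b\omega_j$ has all the required properties for small $b>0$. For $j=0$ it lies in $\Theta$ by convexity.

The zero sequence is a certificate, so strict certificates exist and $\kappa>0$. Finally, by (7), $\varphi_j$ depends only on $\Pi_j\theta_j$ and, for $j\ge1$, on $\Pi_{j-1}\theta_{j-1}$. Lemma 3 bounds these projections one after the other, so $\kappa<\infty$. □

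**Example 1** (*A prescribed frequency vector*). Let $\hat r_t$ be the empirical frequency vector and $D=\{x\}$ with $x\in H$, as in [1,2]. If all pairs charged by $x$ have deterministic transitions, then $\Sigma_g=0$ on $V_1$ and $\ell=\infty$.

Otherwise, take a function $h$ which is not constant on the successors of some charged pair. The vector $\theta=(h-Ph,0)$ is orthogonal to $W_1$, and $q_v(\theta)>0$ for every mode using that pair. So $V_2=\emptyset$ and $\ell=1$. Eliminating $\theta_1$ by linear programming duality gives
$$\frac1{2c_*}=\max_u\ \min\Big\{\sum_vy_v\,u^\top\Sigma_vu\ :\ y\ge0,\ \sum_vy_vx^v=x\Big\}.$$
Here the time coordinate is dropped, and $u$ ranges over the functionals with $\|u\|_*\le1$ which attain their minimum over $H$ at $x$. Only the directions normal to $H$ at $x$ contribute.

**Example 2** (*Every depth occurs*). Take $D=\{0\}\subset\mathbb R^d$ with the Euclidean norm. From a hub state, each action leads to one of two states, according to a fair sign $\chi$. That state pays a reward and returns to the hub. One action yields $\chi e_d$. For $1\le j<d$, two actions $a_j^\pm$ yield $\pm e_{j+1}+\chi e_j$.

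Then $W_j=\operatorname{span}(e_{j+1},\dots,e_{d+1})$ for $j\le d$, and $\ell=d$. With $\beta_j=|\theta_j\cdot e_{j+1}|$, the constraints on a certificate reduce to $\beta_0\le1$ and $\beta_j\le\beta_{j-1}^2/2$ for $1\le j<d$. The best value is $\beta_{d-1}^2/4$. Hence $\kappa=2^{-K}$ and $c_*=(K-1)(2/K)^p$. For $d=2$, this gives $c_*\epsilon^p=3(\epsilon/2)^{4/3}$.

The next two sections use the following scales. Given $k>0$, $t$ and $\epsilon$, define $\eta$ by $\epsilon=Kk\,\eta^{K-1}$, and put
$$\lambda=\eta^Kt=(Kk)^{-p}\epsilon^pt,\qquad T_j=\lambda\,\eta^{-2^j}\quad(0\le j\le\ell).$$
Then $T_\ell=t$, $T_0=\lambda/\eta$ and $\epsilon t=KkT_0$. For $1\le j\le\ell$ we write
$$\eta_j=\lambda/T_{j-1}=T_{j-1}/T_j\le\eta,\qquad\text{so that}\qquad\eta_j^2T_j=\lambda.$$

## 4. A lower bound for all policies

We tilt the noise at all scales at once, with a separate budget for each scale. A strict certificate shows that the target is then missed whatever the policy does.

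**Theorem 1.** *Suppose that $\ell<\infty$, and let $c_+>c_*$. There are $\epsilon_0,C>0$ such that*
$$F(t,\epsilon)\ge e^{-c_+\epsilon^pt}\qquad\text{whenever }t\ge2,\quad\epsilon\le\epsilon_0,\quad\epsilon^pt\ge C\log t.$$

**Proof.** Choose $0<k<\kappa$ with $(K-1)\kappa(Kk)^{-p}<c_+$, and use the corresponding scales. Take a strict certificate of value $\gamma>k$, and numbers $k=k_0<k_1<\dots<k_\ell<\gamma$. The budgets $b_j=2^{\ell-j}k_j$ satisfy
$$b_0T_0=\epsilon t,\qquad2b_{j+1}>b_j,\qquad b_\ell<\gamma,\qquad\sum_{j\ge1}b_j\le(K-1)\kappa.$$
Let $\delta>0$ be small in terms of these data. The constants $C$ below do not depend on $\delta$. The notation $o(\cdot)$ refers to $\eta\to0$ and $\lambda/\log t\to\infty$, uniformly over policies.

Fix a policy and apply Lemma 2. The *level* of a generator is the largest $j$ with $g\in V_j$, and an assigned step has the level of its mode. For $1\le j\le\ell$, summing over the modes of level $j$, put
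$$\mu_j(i)=\sum_v\theta_{j-1}\cdot M_v(i),\qquad\nu_j(i)=\sum_vn_v(i)\,q_v(\theta_{j-1}).$$

*Step 1: adverse noise.* Let $\Omega_1$ be the event
$$\mu_j(t)\ge2T_{j-1}\big(\min(\nu_j(t)/T_j,\,b_j)-\delta\big)\qquad\text{for }1\le j\le\ell.$$
We claim that
$$\mathbb P(\Omega_1)\ge\exp\big(-((K-1)\kappa+\ell\delta+o(1))\lambda\big).\tag{8}$$

Let $\tau_j$ be the first time at which $\nu_j\ge b_jT_j$, capped at $t$. For $x\in[0,2]$, let $L_j^x$ be the product, over the steps of level $j$ before $\tau_j$, of $e^{\zeta(x\eta_j\theta_{j-1})}$ divided by its conditional mean. The terms in $G_v$ telescope along the paths of Lemma 2, and $\eta_j^2\nu_j(\tau_j)\le(b_j+o(1))\lambda$. So (2) gives
$$\log L_j^x=x\eta_j\mu_j(\tau_j)-x^2\eta_j^2\nu_j(\tau_j)+o(\lambda).$$
Each step has at most one level. Hence $\prod_jL_j^1$ is the density of a probability $\mathbb Q$, and $L_j^x/L_j^1$ has mean one under $\mathbb Q$.

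Put $\Delta_j=\eta_j\mu_j(\tau_j)-2\eta_j^2\nu_j(\tau_j)$. For $\beta=\delta/(2b_j)$ we have
$$\log(L_j^{1\pm\beta}/L_j^1)\ge\pm\beta\Delta_j-(\beta^2b_j+o(1))\lambda.$$
Markov's inequality yields
$$\mathbb Q(|\Delta_j|>\delta\lambda)\le2\exp\big(-\delta^2\lambda/(4b_j)+o(\lambda)\big).\tag{9}$$

We must also prevent the noise after $\tau_j$ from undoing the tilt. The processes $R_j(i)=\mu_j(i)-\mu_j(i\wedge\tau_j)$ are $\mathbb Q$-martingales with bounded increments. Once an action is chosen, at most one of them can move. Therefore $\prod_j(1+R_j)_+$ is a $\mathbb Q$-submartingale. It starts at $1$ and is at most $(Ct)^\ell$ at time $t$, so
$$\mathbb Q\big(R_j(t)>-1\text{ for all }j\big)\ge(Ct)^{-\ell}=e^{-o(\lambda)}.$$
By (9), the event that $R_j(t)>-1$ and $|\Delta_j|\le\delta\lambda$ for all $j$ still has $\mathbb Q$-probability $e^{-o(\lambda)}$. It is contained in $\Omega_1$. On it,
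$$\log L_j^1=\Delta_j+\eta_j^2\nu_j(\tau_j)+o(\lambda)\le(b_j+\delta+o(1))\lambda.$$
This proves (8).

*Step 2: the remaining noise.* Let $\Omega_2$ be the event that $|B_t|\le\delta T_0$ and $|M_v(t)|\le\delta(n_v(t)+T_0)$ for all $v$. By Hoeffding's lemma, $\exp(\theta\cdot M_v-C|\theta|^2n_v)$ is a supermartingale. Taking $\theta=\pm c\delta e_i$ and using (4), we find that $\Omega_2$ fails with probability at most $Ce^{-c\delta^2T_0}$. Since $T_0=\lambda/\eta$, the bound (8) also holds for $\Omega_1\cap\Omega_2$.

*Step 3: the target is missed.* Suppose that $\Omega_1\cap\Omega_2$ holds and that $\operatorname{dist}(\hat r_t,D)<\epsilon$. We drop the argument $t$. Write a nearest point of $D$ as $t^{-1}\sum_zn_zz$, with $n_z\ge0$ and $\sum n_z=t$, and put $Z'=Z_t+\sum n_zm_z$. The last coordinate of $Z'$ vanishes, and the rest has norm less than $b_0T_0$. Thus
$$\theta_0\cdot Z'\le b_0T_0,\qquad\theta_j\cdot Z'=o(T_j)\quad(j\ge1).\tag{10}$$

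Let $U_j=\sum n_g\varphi_j(g)$, summed over the generators of level $j$. By strictness, their total weight $\sum n_g$ is at most $CU_j$. Set $\nu_0=\mu_{\ell+1}=0$, and expand $\theta_j\cdot Z'$ by (4). By (7) and Proposition 1, the levels above $j$ contribute exactly $\mu_{j+1}$. The drifts of level $j$ contribute $U_j-\nu_j$. Bounding the other terms on $\Omega_2$, we get
$$\theta_j\cdot Z'\ge\mu_{j+1}+(1-C\delta)U_j-\nu_j-C\delta T_0-C\sum_{i<j}U_i.\tag{11}$$

We deduce by induction that, for $0\le j\le\ell$,
$$\mu_{j+1}+(1-C\delta)U_j\le(b_j+C\delta+o(1))T_j.\tag{12}$$
The case $j=0$ follows from (10) and (11). Assume (12) up to some $j<\ell$. On $\Omega_1$ we have $\mu_{i+1}\ge-2\delta T_i$, so $U_i=O(T_i)$ for $i\le j$. Also $\nu_{j+1}<b_{j+1}T_{j+1}$. Otherwise $\mu_{j+1}\ge(2b_{j+1}-2\delta)T_j$, which contradicts (12) because $2b_{j+1}>b_j$. Now (10) and (11) give (12) for $j+1$.

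The unassigned steps and the steps of level below $\ell$ therefore number $O(T_{\ell-1})=o(t)$. Hence $U_\ell\ge(\gamma-o(1))t$. For small $\delta$ this contradicts (12) at $j=\ell$, since $b_\ell<\gamma$.

So the target is missed on $\Omega_1\cap\Omega_2$. The theorem follows from (8) and the choice of $k$. □

## 5. A matching upper bound

The policy keeps one imbalance for each scale. It balances them together over a fixed number of rounds, and then cancels all but the smallest scale in a short closing phase.

**Theorem 2.** *Suppose that $\ell<\infty$, and let $0<c_-<c_*$. There are $\epsilon_0,C>0$ such that, for all $t\ge1$ and $0<\epsilon\le\epsilon_0$, some deterministic policy, depending on $t$ and $\epsilon$, satisfies*
$$\mathbb P\big(\operatorname{dist}(\hat r_t,D)\ge\epsilon\big)\le Ce^{-c_-\epsilon^pt}.$$

**Proof.** Use the scales with $k=\kappa$, so that $c_*\epsilon^pt=(K-1)\kappa\lambda$. By enlarging $C$, we may assume $\lambda\ge1$. Choose $\delta>0$ and $\beta\in(0,1)$ such that $E=(K-1)\kappa-4\delta$ satisfies $\beta E\lambda\ge c_-\epsilon^pt$.

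*Parameters.* By (3) and the Cauchy–Schwarz inequality, there is a constant $C_2$ with the following property for $j\ge1$. Runs of total length at most $\rho T_j$ and total energy at most $E\lambda$ have total noise at most $C_2\sqrt\rho\,T_{j-1}$.

Choose $\rho_1\in(0,1)$ such that $f(w)\le\delta$ for $|w|\le C_2\sqrt{\rho_1}$. Then choose successively $\rho_2,\dots,\rho_\ell\in(0,1)$ and $R$ such that, with $\rho_{\ell+1}=0$,
$$C_1\big(K\kappa/R+C_2\sqrt{\rho_{j+1}}\big)\le\rho_j/2,\qquad1\le j\le\ell.\tag{13}$$

Let $\mathcal K$ be the set of $\vartheta=(\theta_0,\dots,\theta_\ell)$ with $\theta_0\in\Theta$ and $|\theta_j|\le R$ for $j\ge1$. A *plan* consists of nonnegative weights $y^j$ on $V_j$, for $0\le j\le\ell$, where $y^\ell$ has duration one. For every $\vartheta\in\mathcal K$, some plan satisfies
$$\sum_{j,g}y_g^j\,\varphi_j(g)<\kappa+\delta.\tag{14}$$
Indeed, if a mode of $V_\ell$ has $\varphi_\ell(v)\le\kappa$, we use it alone. Otherwise $\vartheta$ is not a certificate, so some $\varphi_j(g)$ is negative, with $j<\ell$ or $g$ a vertex. We then give it a large weight.

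By compactness, a fixed finite set of plans suffices for all of $\mathcal K$. The last parameter is a large integer $N$, and we put $h=(1-\rho_\ell)/N$. All these choices are independent of $t$ and $\epsilon$. We take $\eta$ small afterwards.

*The policy.* To *execute* weights $y$ on $V_j$ at scale $j$ means the following. Run each mode with $y_v>0$ for a length $y_vT_j$. Add $\sum_gy_gm_g$ to the imbalance $I_j$. If $j\ge1$, also add the total noise of these runs, divided by $T_{j-1}$, to $I_{j-1}$. By (7), each $I_j$ stays in $W_j$.

Start with $I_0=\dots=I_\ell=0$ and $\vartheta^1=0$.

- In each round $b=1,\dots,N$:
  - choose a plan from the finite set satisfying (14) at $\vartheta^b$;
  - execute $hy^j$ at scale $j$, for every $j$;
  - with $w^b$ the resulting change of $(I_0,\dots,I_\ell)$, let $\vartheta^{b+1}$ be the projection of $\vartheta^b+\sqrt N\,w^b$ on $\mathcal K$.
- Then, for $j=\ell,\dots,1$, execute at scale $j$ the weights of Lemma 3 which cancel $I_j$ and have duration $\tau_j$. If $\tau_j<C_1|I_j|$, abort instead.

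Here $\tau_j=\rho_j$ for $j<\ell$, and $\tau_\ell$ makes the lengths of all runs add up to $t$. The lower scales take time $O(\eta t)$, so $\rho_\ell/2\le\tau_\ell\le\rho_\ell$. Steps left over by rounding or by an abort are played arbitrarily.

*The good event.* The number of runs is bounded, and each has length at least $cT_0=c\lambda/\eta$. For small $\eta$, the truncation level in Lemma 1 therefore exceeds $E\lambda$. Applying that lemma run by run gives
$$\mathbb P\Big(\sum\mathcal E\ge E\lambda\Big)\le Ce^{-\beta E\lambda},\qquad\mathbb P\Big(\sum|B|\ge\sqrt\eta\,T_0\Big)\le Ce^{-c\lambda/\sqrt\eta}.$$
It remains to show that the policy succeeds when neither event occurs.

For a run at scale $j\ge1$ in round $b$, apply the definition of the energy to $\eta_j\theta^b_{j-1}$. This gives
$$\theta^b_{j-1}\cdot M/T_{j-1}\le\mathcal E/\lambda+hy^j_v\,q_v(\theta^b_{j-1}).$$
Let $E_b\lambda$ be the energy of round $b$. By (14) and (3),
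$$\vartheta^b\cdot w^b\le h(\kappa+\delta)+E_b,\qquad|w^b|^2\le C(h^2+hE_b),$$
with $C$ independent of $N$. The last two terms of (5) thus add up to at most $C/\sqrt N$, and we choose $N$ to make this less than $\delta$. After the rounds we obtain
$$f(I_0)+R\sum_{j\ge1}|I_j|\le\kappa+E+2\delta=K\kappa-2\delta.$$

In particular $|I_j|\le K\kappa/R$ for $j\ge1$. The closing step at scale $j+1$ changes $I_j$ by at most $C_2\sqrt{\rho_{j+1}}$. By (13), the policy never aborts. It ends with $I_1=\dots=I_\ell=0$ and $f(I_0)\le K\kappa-\delta$.

Let $n_z\ge0$ be the total weight given to the vertex $z$, a weight at scale $j$ being multiplied by $T_j$. Then $Z_t+\sum n_zm_z$ differs from $\sum_jT_jI_j$ only by the noise at scale $0$, the boundary terms and a bounded number of leftover steps. These are $O(\sqrt\eta\,T_0)$. By (6),
$$t\operatorname{dist}(\hat r_t,D)\le\big(K\kappa-\delta+O(\sqrt\eta)\big)T_0<\epsilon t.\qquad\square$$

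Theorems 1 and 2 together give the main estimate.

**Corollary 1.** *If $\ell<\infty$, then $-\log F(t,\epsilon)\sim c_*\epsilon^pt$ as $\epsilon\to0$ and $\epsilon^pt/\log t\to\infty$.*

## 6. A single policy for all horizons

The policies of [1,2] depend on neither $t$ nor $\epsilon$. When $t\to\infty$ first, this requirement does not change the leading term of the exponent at finite depth.

**Theorem 3.** *There are a deterministic policy, a constant $C$ and a function $J$ such that*
$$\mathbb P\big(\operatorname{dist}(\hat r_t,D)\ge\epsilon\big)\le\exp\big(-tJ(\epsilon)+Ct^{3/4}\big)\qquad\text{for all }t\ge1,\ \epsilon>0.$$
*If $\ell<\infty$, then $J(\epsilon)\sim c_*\epsilon^p$ as $\epsilon\to0$. If $\ell=\infty$, then $J(\epsilon)=\eta_0\epsilon$ for some $\eta_0>0$.*

**Proof.** Put
$$\Lambda_g(\theta)=\theta\cdot m_g+q_g(\theta)+C_0q_g(\theta)^{3/2},\qquad\psi(\eta)=\max_{\theta\in\eta\Theta}\ \min_{\text{modes }v}\Lambda_v(\theta)\ge0.$$
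A maximizer $\theta$ has $\Lambda_g(\theta)\ge0$ for every generator. For $\eta\le1$, (7) and Lemma 3 then give $|\Pi_j\theta|\le C|\Pi_{j-1}\theta|^2$ whenever $j\ge1$ and $V_j\ne\emptyset$.

If $\ell=\infty$, take $j$ with $W_j=W_{j-1}$. For small $\eta$ the inequality forces $\Pi_j\theta=0$. So $\Lambda_g(\theta)=0$ on $V_j$, and $\psi(\eta)=0$. We set $\bar\psi=0$.

If $\ell<\infty$, the vectors $\theta_j=\eta^{-2^j}\Pi_j\theta$ stay bounded as $\eta\to0$, and
$$\eta^{-2^j}\Lambda_g(\theta)=\varphi_j(g)+o(1)\qquad\text{on }V_j.$$
Their limit points are therefore certificates, and $\limsup\psi(\eta)/\eta^K\le\kappa$. Set
$$k(\eta)=\sup_{0<u\le\eta}\big(\psi(u)/u^K-\kappa\big)_+,\qquad\bar\psi(\eta)=\kappa\eta^K+\int_0^{2\eta}k(u)u^{K-1}\,du.$$
The function $\bar\psi$ is convex and increasing, $\bar\psi\ge\psi$, and $\bar\psi(\eta)\sim\kappa\eta^K$.

In both cases, fix a small $\eta_0>0$ and consider the compact convex set
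$$\mathcal K=\big\{\theta-ae_{d+1}:\ \theta\in\eta\Theta,\ \bar\psi(\eta)\le a\le\bar\psi(\eta_0),\ 0\le\eta\le\eta_0\big\}.$$
Since $\Lambda_v(\theta-ae_{d+1})=\Lambda_v(\theta)-a$, every $\vartheta\in\mathcal K$ admits a mode with $\Lambda_v(\vartheta)\le0$.

Start with $\vartheta^1=0$. In round $b=1,2,\dots$, choose such a mode for $\vartheta^b$ and run it for $b$ steps. With $w^b$ the increment of $Z$, let $\vartheta^{b+1}$ be the projection of $\vartheta^b+b^{-3/2}w^b$ on $\mathcal K$. For small $\eta_0$, Lemma 1 shows that $e^{\vartheta^b\cdot w^b}$ has conditional mean at most $C$.

By time $t$, a deterministic number $N=O(\sqrt t)$ of rounds is complete, and the current round has lasted $O(N)$ steps. The last two terms of (5) are $O(N^{3/2})$. Hence
$$\mathbb E\exp\Big(\max_{\vartheta\in\mathcal K}\vartheta\cdot Z_t\Big)\le e^{Ct^{3/4}}.$$
By (6), the maximum equals $tJ(\operatorname{dist}(\hat r_t,D))$, where
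$$J(\epsilon)=\max_{0\le\eta\le\eta_0}\big(\eta\epsilon-\bar\psi(\eta)\big).$$
Markov's inequality gives the bound. For finite depth, $J(\epsilon)\sim\max_{\eta\ge0}(\eta\epsilon-\kappa\eta^K)=c_*\epsilon^p$. □

## 7. Targets of infinite depth

At infinite depth, some family of modes can correct its own noise. What remains is the cost of moving between the modes. We limit the number of moves by a doubly exponential schedule, of the kind used for re-solving in revenue management [13].

**Theorem 4.** *If $\ell=\infty$, there are $c,C,\epsilon_0>0$ such that*
$$F(t,\epsilon)\le(\log1/\epsilon)^C\,e^{-c\epsilon t}\qquad\text{for all }t\ge1,\ 0<\epsilon\le\epsilon_0.$$
*In particular, $F(t,C'\log\log t/t)\to0$ for some $C'$. Conversely, there is a weakly communicating MDP with a target of infinite depth for which $F(t,\log\log t/(3t))\to1$.*

**Proof.** Fix $j\ge1$ with $V'_j=V_j$, and put $w=a\epsilon t$ for a small constant $a$. Let $R_0=t$ and $R_{i+1}=\sqrt{wR_i}$, and let $m$ be the first index with $R_m\le4w$. Then $2^m\le\log_2(t/w)$.

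Stage $i$ has length $R_i-R_{i+1}\ge R_i/2$ if $i<m$, and length $R_m$ if $i=m$. In each stage we run the modes of $V_j$ for the lengths given by Lemma 3, chosen to cancel the noise of the previous stage (zero for $i=0$).

That noise lies in $W_j$. It can be cancelled unless it exceeds $R_i/(2C_1)=\sqrt{wR_{i-1}}/(2C_1)$, which has probability at most $Ce^{-cw}$ by Azuma's inequality. The noise of the last stage is at most $Cw$. By Lemma 1, the boundary terms and the leftover steps contribute at most $w$, except with probability $C^{m+1}e^{-cw}$. Outside these events, (6) gives $t\operatorname{dist}(\hat r_t,D)\le Cw<\epsilon t$. This proves the upper bound.

For the converse, take rewards in $\mathbb R^3\times\mathbb R^3\times\mathbb R$, the maximum norm, and $D=\{0\}$. There are two hubs, and we start at one of them. Let $U=\{\pm e_1,\pm e_2,\pm e_3\}$. An action $u\in U$ starts a two-step excursion back to the current hub, during which a uniform $u'\in U$ is drawn. The excursion pays $(u,u',0)$ at the first hub and $(u',u,0)$ at the second. One more action switches hubs and pays $(0,0,1)$. All excursion modes belong to $V_1$, and $V_1'=V_1$, so $\ell=\infty$.

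Put $w=\frac13\log\log t$ and fix a policy. During a sojourn at one hub, the uncontrolled block of the total reward performs a simple random walk on $\mathbb Z^3$. After $n$ moves, its point probabilities are at most $Cn^{-3/2}$. So, from any starting point, the probability that it is within $n^{1/8}$ of the origin for some $n\ge\log t$ is at most
$$C\sum_{n\ge\log t}n^{3/8-3/2}\le C(\log t)^{-1/8}.$$
With probability $1-o(1)$, uniformly over policies, this happens in none of the first $w+1$ sojourns.

Suppose this is so, and that $\|t\hat r_t\|<w$. The switch coordinate shows that there are at most $w+1$ sojourns. Let sojourn $i$ contain $n_i$ complete excursions and end with $R_i$ steps to go, where $R_0=t$. At that moment the total reward has norm less than $R_i+w$. Hence
$$n_i\le\max\big(\log t,\ (R_i+w)^8\big).$$
Since $R_{i-1}\le R_i+2n_i+2$, we get $R_{i-1}+\log t\le(R_i+\log t)^9$ for large $t$. The last sojourn ends with at most one step to go, so
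$$\log t\le9^{\,w+1}\log(1+\log t).$$
This is false for large $t$, because $\frac13\log9<1$. □
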